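# Distance-Based Generalisation Bounds at the Best Possible Initialisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-based generalisation bounds suggest that a good initialisation makes fine-tuning sample efficient. We ask how far this can go: given a family of downstream tasks, how small can the MARS bound of Gouk, Hospedales and Pontil be made by choosing the pre-trained network optimally? We show that, up to polynomial changes, the answer is the randomised bipartite formula complexity of the matrix of labels indexed by tasks and inputs. On Boolean inputs, a polynomial bound is attainable exactly when one small formula computes the labels from a short code for the task and a short, arbitrarily complicated code for the input. Tuning the biases of a single layer always suffices for this. The optimised MARS bound is never more than polynomially worse than its Frobenius counterpart, and it can be exponentially better than the margin bound of every kernel. Nevertheless, there are families of VC dimension two on $N$ inputs for which it requires $\Omega(\sqrt N)$ examples, whichever pre-trained network is used.

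## 1 Introduction

A pre-trained network is usually meant to serve many downstream tasks, each with little data. One explanation of its usefulness is that it lies close to a good solution for each of them. Gouk et al. (2021) make this quantitative. They bound the generalisation gap by the distance the weights move, measured in the maximum absolute row sum (MARS) norm, multiplied by a product of layer norms. They then argue that a better initialisation shortens the distance and so improves the guarantee.

This argument leaves open which families of tasks have a good initialisation at all. The bound ignores width, so one might hope to store a solution to every task in the pre-trained network and let fine-tuning select among them. On the other hand, the bound charges for the norms of the pre-trained layers, so complicated features might cost as much as learning from scratch.

We show that neither is the case. The pre-trained network can supply arbitrarily complicated features without being charged for them. However, the bound limits how many features can effectively be used, and how they can be combined with information about the task. These two facts match, giving a characterisation of the optimised bound by a measure from communication complexity.

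The characterisation also allows the MARS and Frobenius bounds to be compared when each is given its own best initialisation. Finally, we exhibit easily learned families that have no good initialisation, and determine their cost up to a logarithmic factor.

## 2 Related Work

Bounds involving distance from reference weights include those of Bartlett et al. (2017), Gouk et al. (2021) and, for shallow networks, Lei and Xie (2026). Golowich et al. (2018) reduce the explicit depth dependence of related norm-based bounds. These results take the reference weights as given. Magen and Shamir (2023) show that a nonzero initialisation can greatly enlarge the capacity of a ball, by passing information about the input to a fixed nonlinear map. Our constructions use a related mechanism. Chua et al. (2021) prove that fine-tuning can outperform frozen representations in a model of related tasks, and Mudrakarta et al. (2019) study the tuning of scales and biases.

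For linear classifiers, the analogue of our question is which embedding gives a family the largest margin. Ben-David et al. (2002) and Forster (2002) prove limits on such embeddings, and Linial and Shraibman (2009) characterise the best margin by discrepancy, a measure from communication complexity. We borrow their use of Grothendieck's inequality. Our hard families of VC dimension two are those that Alon et al. (2016) use for sign rank. Bipartite formulas were studied by Pudlák et al. (1988), and are closely related to the alternating communication classes of Babai et al. (1986).

The closest result for deep networks is that of Jacot (2025), who relates a weighted $\ell^1$ norm of a single residual network to circuit size, and uses multilevel Monte Carlo in doing so. Our proof uses path sampling (Barron and Klusowski, 2019), multilevel estimation of nested expectations (Giles, 2008; Beck et al., 2020), and on-line signed-digit arithmetic (Trivedi and Ercegovac, 1977). These tools cannot be applied to each fine-tuned network separately, because its norms may be arbitrarily large while the distance-based bound remains small. We instead find a representation for the differences between the pre-trained network and all its fine-tuned versions at once.

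## 3 Optimising the Bounds over the Initialisation

Let $d\ge2$ and let $X\subseteq\{1\}\times[-1,1]^{d-1}$ be a finite set of inputs, whose first coordinate provides biases. We call the inputs *Boolean* if all coordinates are $\pm1$. A *family of tasks* is a matrix $H:T\times X\to\{\pm1\}$, where $T$ is finite and at least two rows differ. Networks take the form
$$f(x)=W_L\varphi(W_{L-1}\cdots\varphi(W_1x)),$$
where $\varphi$ is the ReLU and $W_L$ has one row. The MARS norm is $\|W\|_\infty=\max_k\sum_i|W_{k,i}|$.

A *scheme* consists of a pre-trained network $f_0$ with weights $W^0_j$ and, for each $t\in T$, a network $f_t$ of the same architecture with weights $W_j^t$. The depth and widths are unrestricted. The scheme *solves* $H$ if $H(t,x)f_t(x)\ge1$ for all $t$ and $x$. For $*\in\{\infty,F\}$, put
$$B_j^*=\max_{t\in T\cup\{0\}}\|W_j^t\|_*,\qquad D_j^*=\max_{t\in T}\|W_j^t-W_j^0\|_*,\qquad P_*=\sum_{j=1}^LD_j^*\prod_{i\ne j}B_i^*.$$
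With $n_j$ denoting the number of columns of $W_j$, define
$$\mathrm{cost}_\infty=2^LP_\infty,\qquad \mathrm{cost}_F=2^L\sum_{j=1}^LD_j^F\prod_{i\neq j}B_i^F\prod_{i>j}\sqrt{n_i}.$$

These are the quantities in Theorems 1 and 2 of Gouk et al. (2021). For $m$ examples, $c$ outputs and a $\rho$-Lipschitz loss, the complexity terms in those theorems are
$$\frac{4c\rho\sqrt{\log(2d)}\ \mathrm{cost}_\infty}{\sqrt m}\qquad\text{and}\qquad\frac{\sqrt2\,c\rho\max_x\|x\|_2\ \mathrm{cost}_F}{\sqrt m}.$$
Our scalar output fits their convention as the pair $(\varphi(f),\varphi(-f))$, which affects only constants.

Let $K_*(H)$ be the infimum of $\mathrm{cost}_*$ over all schemes that solve $H$. Thus the MARS bound, at its best initialisation, requires on the order of $K_\infty(H)^2\log d$ examples to certify a network that solves a task in the family.

A *bipartite formula* is a binary tree of AND and OR gates in which each leaf is an arbitrary Boolean function of $t$ alone or of $x$ alone. Negation is free by De Morgan's laws. We identify the output $1$ with the label $+1$. Let $R(H)$ be the least $r$ for which some distribution over formulas of depth at most $r$ outputs $H(t,x)$ with probability at least $2/3$, for every $(t,x)$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

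**Theorem 1.** *For every family of tasks,*
$$\tfrac12\log_2\frac{K_\infty(H)}{48}\ \le\ R(H)\ \le\ C\log\big(dK_\infty(H)\big).$$
*The left inequality holds even if only the biases of the second layer may be tuned. Moreover, every scheme of depth $L$ that solves $H$ satisfies, for either norm,*
$$R(H)\le C\big(L+\log(1+P_*)+\log d\big).\tag{1}$$

The left inequality is proved in Section 4, and the rest in Appendix A. On Boolean inputs the randomness can be removed.

**Corollary 1.** *For a sequence of families $H_d$ on Boolean inputs of dimension $d$, the following are equivalent.*

*(a) $K_\infty(H_d)\le d^{O(1)}$.*

*(b) For some $s\le d^{O(1)}$, there are maps $\Phi:X\to\{0,1\}^s$ and $\theta:T\to\{0,1\}^s$, and a Boolean formula $F$ of size at most $s$, such that $H_d(t,x)=F(\theta(t),\Phi(x))$.*

Three consequences are worth noting, each holding up to a polynomial in $dK_\infty$: (i) the geometry of the inputs is irrelevant, since permuting $X$ leaves $R(H)$ unchanged; (ii) tuning every weight is no better than tuning one layer of biases; and (iii) on Boolean inputs, an arbitrarily wide pre-trained network is worth only polynomially many shared binary features.

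The next result compares the two metrics. Here $\mathsf{TC}^0$ and $\mathsf{NC}^1$ are the non-uniform classes defined by polynomial-size constant-depth majority circuits and polynomial-size formulas, respectively.

**Theorem 2.** *Every family satisfies $K_\infty(H)\le(dK_F(H))^C$, even if the factors $\sqrt{n_i}$ are deleted from $\mathrm{cost}_F$. On Boolean inputs,*
$$K_F(H)\le\exp\big(C\log^2(dK_\infty(H))\big).$$
*If some sequence of families on Boolean inputs has polynomially bounded $K_\infty$ but not polynomially bounded $K_F$, then $\mathsf{TC}^0\ne\mathsf{NC}^1$.*

Our last theorem identifies families with no good initialisation. It applies even when the factor $2^L$ in the cost is reduced to $L$. Write $\operatorname{clip}$ for truncation to $[-1,1]$.

**Theorem 3.** *Let $|T|,|X|\le N$, let $E\subseteq T\times X$ be nonempty, and fix $\kappa\geq1$. Let $H$ have independent uniform signs on $E$ and equal $-1$ elsewhere. With probability at least $1-e^{-N/2}$, every scheme with $LP_\infty\le\kappa$ satisfies*
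$$\frac1{|E|}\sum_{(t,x)\in E}H(t,x)\operatorname{clip}(f_t(x))\le\kappa\big(8+\sqrt{2\log d}\big)\sqrt{\frac N{|E|}}.$$

The left side equals one for any scheme that solves $H$. Corollary 1 and Theorem 2 are proved in Appendix B, and Theorem 3 in Appendix C.

## 4 Constructing the Initialisation

If only layer $j$ is tuned, then $B_j^*$ does not appear in the cost. That layer can therefore amplify features that the preceding layers compute at a very small scale.

### 4.1 Features at No Cost

**Lemma 1.** *Let $\beta_k:X\to\mathbb R$ and $\theta_k:T\to[-1,1]$ be arbitrary, for $k=1,\dots,s$. There is a frozen first layer with $B_1^\infty=1$ and $B_1^F\le\sqrt2$, and a second layer in which only the biases are tuned, such that the second layer outputs are*
$$\varphi\big(\beta_k(x)+\theta_k(t)\big),\qquad k=1,\dots,s.$$
*Furthermore, $D_2^\infty\le1$ and $D_2^F\le\sqrt s$.*

*Proof.* Choose $w$ so that the values $w\cdot x$ are distinct on $X$, and list the inputs $x^1,x^2,\dots$ in increasing order of this value. Choose $\tau_i<w\cdot x^i$, with $\tau_i\ge w\cdot x^{i-1}$ when $i>1$. The matrix $\big(\varphi(w\cdot x^k-\tau_i)\big)_{k,i}$ is triangular with a positive diagonal, so the functions $\varphi(w\cdot x-\tau_i)$ span $\mathbb R^X$.

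Let $W_1$ have the row $e_1$, which produces the constant $1$, and the rows $\varepsilon(w-\tau_ie_1)$. Its norms are as claimed for small $\varepsilon>0$. Choose row $k$ of $W_2^0$ to compute $\beta_k$. For task $t$, add $\theta_k(t)$ to the weight on the constant unit. ∎

### 4.2 Formula Heads

We now prove that $K_\infty(H)\le48\cdot4^r$, where $r=R(H)$. There are finitely many formulas of depth at most $r$. Pad each one in the support of the given distribution to a complete tree of depth $r$, by repeatedly replacing a leaf $y$ with $y\wedge y$. Lemma 1 provides a second layer with one unit for every leaf, and one unit with a constant value $M\geq1$. Every later hidden layer copies the constant unit with weight one.

The next $r$ layers evaluate all the formulas in parallel, using
$$y\wedge y'=\varphi(y+y'-1),\qquad 1-(y\vee y')=\varphi(1-y-y').$$
Each gate therefore has value $u$ or $1-u$ for some unit $u$. Each pre-activation has the form $\pm u\pm u'+c$ with $|c|\le1$, so these layers have MARS norm at most $2+1/M$.

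The last layer outputs $3\,\mathbb E[2F-1]$, where $F\in\{0,1\}$ is the value of the random formula. This has margin at least one, and the layer has norm at most $3(2+1/M)$. Only the second layer is tuned, so
$$\mathrm{cost}_\infty\le2^{r+3}\cdot3\,(2+1/M)^{r+1}.$$
Letting $M\to\infty$ gives the left inequality of Theorem 1.

### 4.3 Kernel Heads

The margin complexity $\mathrm{mc}(H)$ is the least value of $\max_t\|u_t\|_2\max_x\|v_x\|_2$ over all vectors satisfying $H(t,x)\langle u_t,v_x\rangle\ge1$. It is the reciprocal of the best margin that any kernel achieves on the family.

**Proposition 1.** $K_\infty(H)\le32\,\mathrm{mc}(H)$.

*Proof.* Grothendieck's inequality, whose constant is less than $2$, shows that a matrix of inner products of vectors in the unit ball lies in twice the convex hull of the rank-one sign matrices (see Linial and Shraibman, 2009). Hence $\langle u_t,v_x\rangle=2\,\mathrm{mc}(H)\,\mathbb E[a(t)b(x)]$ for random sign vectors $a$ and $b$. For signs,
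$$ab=\varphi(a+b)+\varphi(-a-b)-1.$$
Lemma 1 supplies these units and a constant unit $M$. A third layer of norm at most $2\,\mathrm{mc}(H)(2+1/M)$ then computes $\langle u_t,v_x\rangle$. Multiply by $2^3$ and let $M\to\infty$. ∎

## 5 Examples

Throughout this section, $N=|X|$.

### 5.1 The Benefit of Pre-Training

Consider the two tasks $h$ and $-h$, where $h$ is a uniformly random labelling of $X$. This family has margin complexity one, so $K_\infty\le32$.

Suppose instead that a scheme of cost at most $\kappa$ starts from zero weights, or tunes only the last layer. Then $f_h$, or respectively $(f_h-f_{-h})/2$, is a single network that fits $h$ with margin one and has $\prod_j2\|W_j\|_\infty\le\kappa$. The margin forces $L\le\log_2\kappa$. At each depth, Lemma 1 of Gouk et al. (2021) bounds $\mathbb E\sup_f|\sum_xh(x)f(x)|$ over such networks by $\kappa\sqrt{2N\log(2d)}$. By Markov's inequality, such a scheme exists with probability at most $\kappa\log_2\kappa\sqrt{2\log(2d)/N}$.

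On the full Boolean cube, both alternatives therefore have a cost that is exponential in $d$ with high probability, whereas tuning interior biases has constant cost.

### 5.2 Comparison with Kernels

Let $X$ be the full Boolean cube, let $\pi:X\to\{0,1\}^{d-1}$ be any bijection, and set $H(t,x)=(-1)^{\langle t,\pi(x)\rangle}$ for $t\in\{0,1\}^{d-1}$. An XOR takes two levels of gates, so $R(H)\le2\lceil\log_2d\rceil+1$ and $K_\infty(H)=O(d^4)$. Since $H$ is a Hadamard matrix, $\mathrm{mc}(H)\ge2^{(d-1)/2}$ (Forster, 2002).

### 5.3 Families with No Good Initialisation

Fix any $X$, and take $|T|=N$ and $E=T\times X$. Theorem 3, together with Proposition 1 and the estimate $\mathrm{mc}(H)\le\sqrt N$, shows that with high probability
$$\Omega\big(\sqrt{N/\log d}\big)\le K_\infty(H)\le32\sqrt N.$$
The MARS bound therefore needs $\Omega(N)$ examples. Yet $O(\log N)$ examples suffice to learn any family of $N$ tasks to constant accuracy.

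Next, let $N=q^2+q+1$ for a prime power $q$. Identify $X$ and $T$ with the points and lines of a projective plane, and let $E$ be the set of $N(q+1)$ incidences. Distinct tasks share at most one positive input, so no three inputs are shattered and the VC dimension is at most two.

If $A_t$ is the indicator vector of the positive inputs of task $t$, the vectors $u_t=(2A_t,-1)$ and $v_x=(e_x,1)$ show that $\mathrm{mc}(H)=O(\sqrt q)$. Hence, with high probability,
$$\Omega\big(N^{1/4}/\sqrt{\log d}\big)\le K_\infty(H)\le O(N^{1/4}).$$
The MARS bound needs $\Omega(\sqrt N)$ examples, although a constant number suffices for constant accuracy.

## 6 Conclusion

At its best initialisation, the MARS bound measures the bipartite formula complexity of the family of tasks. Pre-training can remove the entire cost of computing a shared representation. The cost of combining that representation with the task remains, and can far exceed the sample complexity of the family.

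These are existence results: we do not show that gradient methods find the initialisations or the fine-tuned weights. The polynomial equivalence also uses the factor $2^L$ in the bound. For a bound with a smaller depth factor, inequality (1) gives the same characterisation among networks of logarithmic depth. At larger depths we have only the lower bound of Theorem 3.

## References

N. Alon, S. Moran and A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.

L. Babai, P. Frankl and J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.

A. Barron and J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

C. Beck, A. Jentzen and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989, 2020.

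S. Ben-David, N. Eiron and H. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.

K. Chua, Q. Lei and J. Lee. How fine-tuning allows for effective meta-learning. *NeurIPS*, 2021.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

H. Gouk, T. Hospedales and M. Pontil. Distance-based regularisation of deep networks for fine-tuning. *ICLR*, 2021. arXiv:2002.08253.

A. Jacot. Deep learning as a convex paradigm of computation: minimizing circuit size with ResNets. arXiv:2511.20888, 2025.

Y. Lei and Y. Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505, 2026.

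N. Linial and A. Shraibman. Learning complexity vs communication complexity. *Combinatorics, Probability and Computing*, 2009.

R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.

P. Mudrakarta, M. Sandler, A. Zhmoginov and A. Howard. K for the price of 1: parameter-efficient multi-task and transfer learning. *ICLR*, 2019.

P. Pudlák, V. Rödl and P. Savický. Graph complexity. *Acta Informatica*, 1988.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

P. Spira. On time-hardware complexity tradeoffs for Boolean functions. *Hawaii International Conference on System Sciences*, 1971.

K. Trivedi and M. Ercegovac. On-line algorithms for division and multiplication. *IEEE Transactions on Computers*, 1977.

L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 1984.

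## A Proof of Theorem 1

It remains to convert a scheme into a formula. We write $f_t-f_0$ as a nested expectation, estimate that expectation with a shallow tree of real operations, and evaluate the tree one digit at a time.

Put $\psi_b(u)=\varphi(b+u)-\varphi(b)$. This map is 1-Lipschitz and fixes zero. Also $\psi_0=\varphi$, and $\psi_1$ is the identity on $[-1,1]$.

**Definition 1.** Let $\mathcal V_0$ be the set of matrices $(t,x)\mapsto x_{i(t)}$, for all maps $i:T\to\{1,\dots,d\}$. For $j\ge1$, let
$$\mathcal V_j=\operatorname{conv}\big\{(t,x)\mapsto a(t)\,\psi_{b(x)}(V(t,x))\ :\ V\in\mathcal V_{j-1},\ a\in\{\pm1\}^T,\ b\in\mathbb R^X\big\}.$$

All these matrices have entries in $[-1,1]$. For $j\ge1$, the set $\mathcal V_j$ is convex and symmetric.

**Lemma 2.** *For every scheme of depth $L$, there are $V,V'\in\mathcal V_L$ such that, for all $t$ and $x$,*
$$f_t(x)-f_0(x)=P_\infty V(t,x),\qquad\big|f_t(x)-f_0(x)-2dP_F^2\,V'(t,x)\big|\le\tfrac12.$$

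*Proof.* Let $z_j^t$ be the pre-activations of layer $j$. Put $h_0^t=x$, and $h_j^t=\varphi(z_j^t)$ for $j\ge1$. With absolute values taken entrywise, define
$$\omega_0^t=\mathbf 1,\qquad\omega_j^t=|W_j^t|\,\omega_{j-1}^t,\qquad\mu_j^t=|W_j^t-W_j^0|\,\omega_{j-1}^t.$$
Then $|h_j^t|\le\omega_j^t$. In what follows, division by a zero entry of $\omega_j^t$ gives zero.

We first show that, for any vectors $w(t)$,
$$|w(t)|\cdot\omega_{j-1}^t\le1\ \text{ for all }t\quad\Longrightarrow\quad\big(w(t)\cdot h_{j-1}^t(x)\big)_{t,x}\in\mathcal V_j.\tag{2}$$
The vector $(w_i(t)\omega^t_{j-1,i})_i$ lies in the $\ell^1$ unit ball, so it is the mean of a random signed basis vector $a(t)e_{i(t)}$. Drawing these independently for each $t$ gives
$$w(t)\cdot h^t_{j-1}=\mathbb E\big[a(t)\,h^t_{j-1,i(t)}/\omega^t_{j-1,i(t)}\big].$$
When $j=1$, the ratio is $\psi_1(x_{i(t)})$. When $j>1$, it is $\psi_0(w'(t)\cdot h_{j-2}^t)$, where $w'(t)$ is row $i(t)$ of $W_{j-1}^t$ divided by $\omega^t_{j-1,i(t)}$. Since $|w'(t)|\cdot\omega^t_{j-2}\le1$, induction proves (2).

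The differences $y_j=z_j^t-z_j^0$ satisfy
$$y_j=W_j^0\big(\varphi(z_{j-1}^0+y_{j-1})-\varphi(z_{j-1}^0)\big)+(W_j^t-W_j^0)h_{j-1}^t,\tag{3}$$
where the first term is absent when $j=1$. Fix nonnegative vectors $s_j$ that do not depend on $t$. Define $\tilde y_j$ by the same recursion, except that entry $k$ of the last term is replaced with zero whenever $\mu_{j,k}^t>s_{j,k}$. Put $\alpha_0=0$ and $\alpha_j=|W_j^0|\alpha_{j-1}+s_j$.

We claim that $\tilde y_{j,k}\in\alpha_{j,k}\mathcal V_j$, as a matrix indexed by $(t,x)$. By (2), the modified last term lies in $s_{j,k}\mathcal V_j$. If $\tilde y_{j-1,i}=\alpha U$, with $\alpha=\alpha_{j-1,i}>0$ and $U\in\mathcal V_{j-1}$, then
$$\varphi(z^0_{j-1,i}+\tilde y_{j-1,i})-\varphi(z^0_{j-1,i})=\alpha\,\psi_{b(x)}(U),\qquad b(x)=z^0_{j-1,i}(x)/\alpha.$$
If $\alpha=0$, this difference vanishes. The claim follows by induction, using convexity and symmetry.

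Now set $g_L=1$ and $g_{j-1}=|W_j^0|^\top g_j$, so that $\alpha_L=\sum_jg_j\cdot s_j$. Since $\varphi$ is 1-Lipschitz, comparing the two recursions gives
$$|y_L-\tilde y_L|\le\sum_{j,k}g_{j,k}\,\mu^t_{j,k}\,\mathbf 1\{\mu^t_{j,k}>s_{j,k}\}.\tag{4}$$

For the MARS norm, take $s_j=\big(D_j^\infty\prod_{i<j}B_i^\infty\big)\mathbf 1$. Then $\mu_j^t\le s_j$, so the right side of (4) vanishes. Also $\|g_j\|_1\le\prod_{i>j}B_i^\infty$, so $\alpha_L\le P_\infty$. This proves the first assertion.

For the Frobenius norm, put $\tau_j=\sqrt d\,D_j^F\prod_{i<j}B_i^F$. Then $\|\mu_j^t\|_2\le\tau_j$ and $\sum_j\tau_j\|g_j\|_2\le\sqrt dP_F$. For $M>0$, take $s_j=M\tau_jg_j/\|g_j\|_2$, or $s_j=0$ if $g_j=0$. This gives $\alpha_L\le M\sqrt dP_F$. Every nonzero summand in (4) has $g_{j,k}<\mu_{j,k}^t\|g_j\|_2/(M\tau_j)$, so
$$|y_L-\tilde y_L|\le\frac1M\sum_j\tau_j\|g_j\|_2\le\frac{\sqrt dP_F}{M}.$$
Choosing $M=2\sqrt dP_F$, or any $M$ if $P_F=0$, proves the second assertion. ∎

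**Definition 2.** A *real tree* is a binary tree whose leaves are functions $X\to[-1,1]$. Each internal node applies a map $G:\mathbb R^2\to\mathbb R$ that fixes zero and is 2-Lipschitz in the $\ell^\infty$ norm. The map at a node may depend on $t$ or on $x$, but not on both.

Unary maps are included by giving the node a second child equal to zero. Replacing every expectation with a sample mean would make the height of the tree the product of $L$ and the logarithm of the sample size. Multilevel sampling makes the contributions of depth and accuracy additive.

**Lemma 3.** *Let $\ell=\lceil\log_2d\rceil$. For every $V\in\mathcal V_j$ and integer $p\ge0$, there is a random real tree $Y_p[V]$ of height at most $5p+3j+\ell$ such that, at every $(t,x)$,*
$$\big(\mathbb E\,|Y_p[V]-V|^2\big)^{1/2}\le8^j2^{-p}.$$

*Proof.* We always take $Y_0[V]=0$. For $j=0$ and $p\ge1$, a tree of height $\ell$ computes $x_{i(t)}$ exactly, with each node selecting one child according to $t$.

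For $j\ge1$, write $V=\mathbb E[a\,\psi_b(U)]$, where $(a,b,U)$ has finite support and $U\in\mathcal V_{j-1}$. For $1\le q\le p$, draw $(a,b,U)$, then draw the trees $Y_q[U]$ and $Y_{q-1}[U]$, and form
$$\xi_q=a\big(\psi_b(Y_q[U])-\psi_b(Y_{q-1}[U])\big).$$
Let $\bar\xi_q$ be the average of $16^{p-q}$ independent copies of $\xi_q$, and set $Y_p[V]=\sum_{q=1}^p\bar\xi_q$.

The means telescope to $\mathbb E[a\,\psi_b(Y_p[U])]$, so the bias is at most $8^{j-1}2^{-p}$. By induction, $(\mathbb E\xi_q^2)^{1/2}\le3\cdot8^{j-1}2^{-q}$. The standard deviation of $Y_p[V]$ is therefore at most
$$\sum_{q=1}^p3\cdot8^{j-1}2^{-q}4^{-(p-q)}\le6\cdot8^{j-1}2^{-p}.$$
Adding the bias proves the error bound.

The tree for $\xi_q$ has height at most $5q+3(j-1)+\ell+2$. Its two new nodes compute $\psi_{b(x)}(u)-\psi_{b(x)}(v)$ and multiply by $a(t)$. Averaging in pairs adds $4(p-q)$ levels. Summing in the order $((\bar\xi_1+\bar\xi_2)+\cdots)+\bar\xi_p$ adds at most $p-q+1$ levels above $\bar\xi_q$. The total is at most $5p+3j+\ell$. ∎

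The next lemma makes the cost of numerical precision additive as well. Each node starts producing digits before its children have finished.

**Lemma 4.** *Let $Y$ be a real tree of height at most $h$, let $\gamma:X\to\mathbb R$, and let $k\ge0$ be an integer. Some bipartite formula of depth at most $24h+8k+12$ outputs $1$ wherever $Y\ge\gamma+2^{-k}$, and outputs $0$ wherever $Y\le\gamma-2^{-k}$.*

*Proof.* Suppose a bit $F$ is determined by bits $y_1,\dots,y_n$ together with just one of $t$ and $x$, and that $y_i$ has a formula of depth $\delta_i$. Expand
$$F=(y_n\wedge F|_{y_n=1})\vee(\neg y_n\wedge F|_{y_n=0}),$$
and continue with $y_{n-1},\dots,y_1$. The fully restricted functions are valid leaves, so $F$ has a formula of depth at most
$$\max_i\big(\delta_i+2(n-i+1)\big).\tag{5}$$

Assign level $h$ to the root of $Y$, and assign each child one level less than its parent. Divide the value of each node at level $\lambda$ by $2^\lambda$. All values now lie in $[-1,1]$, and all node maps are 1-Lipschitz.

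For each node, with value $v$, we construct digits $c_q\in\{-1,0,1\}$ whose partial sums $A_p=\sum_{q\le p}c_q2^{-q}$ satisfy $|v-A_p|\le2^{-p}$. This holds for $A_0=0$. To choose $c_p$, let $\tilde v$ be the node map applied to the sums $A_{p+1}$ of the two children. At a leaf, let $\tilde v=v$. In both cases $|\tilde v-v|\le2^{-p-1}$.

Set $c_p$ to $1$ if $2^p(\tilde v-A_{p-1})>1/2$, to $-1$ if this quantity is below $-1/2$, and to $0$ otherwise. In these three cases, $2^p(v-A_{p-1})$ lies in $[0,2]$, $[-2,0]$ and $[-1,1]$, respectively. It is thus within one of $c_p$, as required.

Encode each digit by two bits. We claim that the bits of digit $p$ at level $\lambda$ have formulas of depth at most $8p+16\lambda$. At a leaf they are functions of $x$, and have depth zero. At an internal node they are determined by the first $p+1$ digits of both children, together with one of $t$ and $x$. Order these $4(p+1)$ bits by digit index. By (5) and induction, the depth is at most
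$$\max_{q\le p+1}\big(8q+16(\lambda-1)+8(p+2-q)\big)=8p+16\lambda.$$

Finally, take $p=h+k+1$ at the root, so that $|2^hA_p-Y|\le2^{-k-1}$. The predicate $2^hA_p>\gamma(x)$ has the required behaviour. It depends only on $x$ and the first $p$ digits of the root, so (5) gives depth at most $8p+16h+4=24h+8k+12$. ∎

We can now complete the proof of Theorem 1.

*Proof.* Consider a scheme that solves $H$. Let $Q=\max(1,P_\infty)$ or $Q=\max(1,2dP_F^2)$, according to the norm, and put $\gamma=-f_0/Q$. Lemma 2 gives $V\in\mathcal V_L$ with
$$H(t,x)\big(V(t,x)-\gamma(x)\big)\ge\frac1{2Q}.$$

Let $k=\lceil\log_2(4Q)\rceil$, and apply Lemma 3 with $p=3L+k+1$. The resulting tree $Y$ has root mean square error at most $2^{-k-1}$. At each $(t,x)$, Markov's inequality gives $|Y-V|\le2^{-k}$ with probability at least $3/4$, and on this event $H\cdot(Y-\gamma)\ge2^{-k}$. Applying Lemma 4 to each realisation of $Y$ yields
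$$R(H)\le24(5p+3L+\ell)+8k+12,$$
which proves (1).

Two tasks disagree on some input, so $|f_t(x)-f_0(x)|\ge1$ for some $(t,x)$. Lemma 2 then implies $P_\infty\ge1$ and $P_F\ge1/(2\sqrt d)$. For either norm, it follows that $d\,2^LP_*\ge2^{L-1}\sqrt d$. Each of the three terms in (1) is therefore $O(\log(d\,2^LP_*))$, so
$$R(H)\le C\log(d\,2^LP_*).\tag{6}$$
Taking the infimum over schemes, with $*=\infty$, finishes the proof. ∎

## B Proofs of Corollary 1 and Theorem 2

We use two classical facts. The majority of $n$ bits has a formula of depth $O(\log n)$ (Valiant, 1984). A formula of size $s$ has an equivalent formula of depth $O(\log s)$ (Spira, 1971).

**Lemma 5.** *On Boolean inputs, $H$ is computed exactly by one bipartite formula of depth $O(R(H)+\log d)$.*

*Proof.* We may assume that the tasks are distinct. The majority of $O(d)$ independent copies of the random formula errs with probability at most $2^{-d}$ at each entry, and has depth $r=O(R(H)+\log d)$. Since $|X|\le2^{d-1}$, each task is computed correctly on all inputs with probability at least $1/2$. Some realisation is therefore correct on at least half of the tasks.

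Each of these tasks is determined by the values of at most $2^r$ leaves, so $\log_2|T|\le2^r+1$. Now take the majority of $O(\log(|T||X|))$ independent copies of the original formula. By a union bound, some realisation is correct everywhere. Its depth is $R(H)+O(r+\log d)$. ∎

*Proof of Corollary 1.* If (a) holds, Theorem 1 and Lemma 5 give an exact formula of depth $O(\log d)$. Its leaves provide the coordinates of $\theta$ and $\Phi$. If (b) holds, Spira's theorem gives $R(H_d)=O(\log d)$, and Theorem 1 gives (a). ∎

*Proof of Theorem 2.* We have $\mathrm{cost}_F\ge2^LP_F$, with equality when the width factors are deleted. Combining (6) with $K_\infty(H)\le48\cdot4^{R(H)}$ proves the first assertion. The factor $48$ is absorbed because $d\,2^LP_F\ge\sqrt2$.

On Boolean inputs, Theorem 1 and Lemma 5 give an exact formula of depth $r=O(\log(dK_\infty(H)))$. Apply the construction of Section 4.2 to this formula, with $M=1$. Only the second layer is tuned, so
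$$\mathrm{cost}_F=2^LB_1^FD_2^F\prod_{i>2}B_i^F\sqrt{n_i}.\tag{7}$$
Here $B_1^F\le\sqrt2$ and $D_2^F\le\sqrt{2^r+1}$. Each of the $r+1$ later matrices has at most $2^r+1$ rows and columns, and bounded entries. Hence $\mathrm{cost}_F\le2^{O((r+1)^2)}$, which proves the second assertion.

Finally, suppose that $\mathsf{TC}^0=\mathsf{NC}^1$ and $K_\infty(H_d)\le d^{O(1)}$. The formulas in Corollary 1 can then be replaced with layered threshold circuits of constant depth, polynomial size and polynomially bounded integer weights. For integer $y$,
$$\mathbf 1\{y\ge1\}=\varphi(y)-\varphi(y-1),$$
so each gate can be implemented by two ReLU units. Place this circuit above the layers from Lemma 1, and convert its output to $\pm1$. Then (7) is a product of a constant number of polynomially bounded factors, so $K_F(H_d)\le d^{O(1)}$. ∎

## C Proof of Theorem 3

Write $\sigma_e=H(e)$ for $e\in E$, and put $S=\sqrt{|E|N}$. We use the contraction inequality without absolute values and Massart's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26). We also use the bounded differences inequality in the following form: if $Z$ is the supremum of $\sum_e\sigma_ev_e$ over a subset of $[-1,1]^E$, then for every real $\lambda$,
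$$\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2|E|/2}.\tag{8}$$

Let $G=\sum_x\big|\sum_{t:(t,x)\in E}\sigma_{(t,x)}\big|$. This is the supremum of $\sum_{(t,x)\in E}\sigma_{(t,x)}b(x)$ over $b\in[-1,1]^X$. By Cauchy–Schwarz, $\mathbb EG\le S$.

**Lemma 6.** *The variables $Z_j=\sup_{V\in\mathcal V_j}\sum_{e\in E}\sigma_eV(e)$ satisfy $\mathbb EZ_j\le(\sqrt{2\log d}+3.2j)S$.*

*Proof.* The set $\mathcal V_0$ has at most $d^N$ elements, so the case $j=0$ is Massart's lemma.

For $j\ge1$, the convex hull in Definition 1 does not affect the supremum. We may also restrict to $b\in[-1,1]^X$, because clipping $b$ does not change $\psi_b$ on $[-1,1]$. Fix $a\in\{\pm1\}^T$, and let $Z_j^a$ be the supremum over $b$ and $V\in\mathcal V_{j-1}$ alone.

The signs $a(t)\sigma_{(t,x)}$ are independent and uniform. Splitting $\psi_b(V)=\varphi(b+V)-\varphi(b)$ and applying contraction to each term gives
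$$\mathbb EZ_j^a\le\mathbb EZ_{j-1}+2\,\mathbb EG\le\mathbb EZ_{j-1}+2S.$$
By (8), taking the maximum over at most $2^N$ choices of $a$ adds at most $\sqrt{2\log2}\,S<1.2S$ to this bound. ∎

We can now prove Theorem 3.

*Proof.* By (8), $\operatorname{Var}Z_L\le|E|$. Hence
$$\mathbb E\sup_{L\ge1}\frac{Z_L}L\le\sup_{L\geq1}\frac{\mathbb EZ_L}L+\Big(\sum_{L\ge1}\frac{|E|}{L^2}\Big)^{1/2}\le\big(\sqrt{2\log d}+4.5\big)S.$$

By Lemma 2, a scheme with $LP_\infty\le\kappa$ satisfies $f_t(x)=f_0(x)+(\kappa/L)V(t,x)$ for some $V\in\mathcal V_L$. Truncating $f_0$ to $[-\kappa-1,\kappa+1]$ in this expression does not change $\operatorname{clip}(f_t)$. Let $Z$ be the supremum of $\sum_{(t,x)\in E}\sigma_{(t,x)}\operatorname{clip}(f_t(x))$ over all such schemes. Contraction gives
$$\mathbb EZ\le(\kappa+1)S+\kappa\big(\sqrt{2\log d}+4.5\big)S.$$

By (8), $Z\le\mathbb EZ+S$ with probability at least $1-e^{-N/2}$. Since $\kappa\ge1$, this event implies $Z\le\kappa(8+\sqrt{2\log d})S$. Dividing by $|E|$ completes the proof. ∎
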